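\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\def\bA{\mathbf{A}} \def\bC{\mathbf{C}} \def\bD{\mathbf{D}} \def\bF{\mathbf{F}}
\def\bG{\mathbf{G}} \def\bH{\mathbf{H}} \def\bI{\mathbf{I}} \def\bK{\mathbf{K}}
\def\bP{\mathbf{P}} \def\bQ{\mathbf{Q}} \def\bR{\mathbf{R}} \def\bS{\mathbf{S}}
\def\bT{\mathbf{T}} \def\bW{\mathbf{W}} \def\bX{\mathbf{X}} \def\bZ{\mathbf{Z}}
\def\B{\boldsymbol{\beta}} \def\G{\boldsymbol{\Gamma}}
\def\Om{\boldsymbol{\Omega}} \def\Pj{\boldsymbol{\Pi}}
\def\cE{\mathcal{E}} \def\cI{\mathcal{I}} \def\cL{\mathcal{L}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
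\DeclareMathOperator{\sym}{sym}

\title{The best worst-case efficiency of fixed $L_2$ distances in binary regression with bounded linear predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum distance estimators for binary regression depend on weights, integrating measures or kernels chosen by the user. This paper asks how much efficiency that choice can secure. We allow every positive semidefinite quadratic form in the residuals whose matrix depends on neither the responses nor the parameter. Efficiency is measured by the determinant of the asymptotic variance. We take the worst case over designs of all dimensions and over parameters whose linear predictors lie in $[-B,B]$. Using the predictors as weights guarantees the classical Kantorovich bound. For links with a continuous positive density, we give a necessary and sufficient condition under which no distance in the class guarantees more. The probit and complementary log-log links satisfy it. For the Student link with $\alpha$ degrees of freedom, the best guarantee has order $B^{-\alpha/(\alpha+1)}$ as $B\to\infty$, whereas the Kantorovich bound has order $B^{-1}$. An explicit distance attains the better order.
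\end{abstract}

\section{Introduction}
Since Wolfowitz (1957), minimum distance (MD) estimation has been a standard alternative to maximum likelihood (ML). Distances of the Cram\'er--von Mises (CvM) type are attractive partly because they can be tuned. In the linear model, Koul (2002) showed that suitable weights and integrating measures give efficient estimators for several error distributions.

Kim (2017) carried the method over to binary regression. Let $y_1,\dots,y_n$ be independent binary responses with $\mathbb{P}(y_k=1)=p_k(\B):=p(\mbf{x}_k'\B)$, where $p$ is a distribution function and $\B\in\R^J$. Kim's estimator minimizes
\begin{equation}\label{eq:kim}
\sum_{j=1}^{J}\Big[\sum_{k=1}^n d_{kj}\{y_k-p_k(\B)\}\Big]^2
\end{equation}
for a weight matrix $\bD=((d_{kj}))$. The choice used there is $\bD=\bX\bA$, where $\bX$ is the design matrix and $\bA$ is nonsingular. For the logistic $p$, this choice leads to the likelihood equations. For other links it generally loses efficiency. One may hope to reduce the loss by using better weights, more weights, or a full CvM integral in place of the sum over $j$.

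This study determines how far that hope is justified. We allow any positive semidefinite quadratic form in the residuals. Its matrix may be tailored to the design, the link and a bound $B$ on the linear predictors, but it may not depend on the responses or on $\B$. Let $\cE$ be the largest determinant efficiency that can be guaranteed in this way over all designs and all admissible $\B$. Let $f$ be the density of $p$, assumed continuous and positive, and put
\[
w:=\frac{f}{p(1-p)},\qquad
\kappa:=\frac{\max_{[-B,B]}w}{\min_{[-B,B]}w},\qquad
e_0:=\frac{4\kappa}{(1+\kappa)^2}.
\]
The Kantorovich inequality shows that $\bD=\bX\bA$ guarantees $e_0$. We prove three results.

First, for every such link, no other choice of $\bD$ guarantees more than $e_0$. This remains true with $o(J^2)$ columns that are recombined optimally at each $\B$ (Theorem \ref{thm:weights}).

Second, $\cE=e_0$ if and only if $f$ is no larger at some maximizer of $w$ than at some minimizer of $w$ (Theorem \ref{thm:main}). Thus, for the probit and complementary log-log links, no integrating measure or kernel of any rank improves on the worst case of $\bD=\bX\bA$.

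Third, for the Student link with $\alpha$ degrees of freedom, $\cE$ has order $B^{-\alpha/(\alpha+1)}$ while $e_0$ has order $B^{-1}$ (Theorem \ref{thm:student}). The better order is reached by adding a small multiple of the residual sum of squares to (\ref{eq:kim}). For the Cauchit link, the worst-case variance inflation therefore falls from order $B$ to order $\sqrt B$, and no fixed distance lowers this order further. All the impossibility results are proved on balanced two-way layouts of growing dimension.

Section \ref{sec:main} reviews related work and proves the theorems. Section \ref{sec:ex} applies them to common links, and Section \ref{sec:concl} concludes. Vectors and matrices are written in boldface, and a prime denotes a transpose. We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pj_{\bH}$ for the orthogonal projection onto the column space of $\bH$. For a measure $\nu$, we write $\nu(g):=\int g\,d\nu$. Constants $C$ depend only on $p$ and $B$ and may change from line to line.

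\section{Efficiency of minimum distance estimation}\label{sec:main}
\subsection{Further review of the literature}
Dom\'inguez and Lobato (2004) used a CvM distance to estimate models defined by conditional moment restrictions. Briol et al.\ (2019) studied estimators based on the maximum mean discrepancy, including the effect of the kernel on efficiency in Gaussian models. Alquier and Gerber (2024) extended that approach to regression. It is well known that such estimators are generally inefficient. The usual remedy is a second step based on a pilot estimate; see Dom\'inguez and Lobato (2004) and, for kernel distances, Li, Lu and Song (2026). We know of no earlier work that determines the efficiency attainable by the best fixed distance in binary regression.

For least squares with a given incorrect weight matrix, bounds of the form $4\kappa/(1+\kappa)^2$ go back to Kantorovich (1948) and Tukey (1948). Bloomfield and Watson (1975) and Knott (1975) treated the determinant criterion, and Marshall and Olkin (1990) gave the matrix inequality that we recall as Lemma \ref{lem:kant}. The closest optimality result we know is that of Wiens (2025). It shows that ordinary least squares is minimax among generalized least squares estimators over certain classes of error covariances. The regression matrix stays fixed in that problem. In ours it varies with $\B$, so the estimating equations of a fixed distance can partly adapt to $\B$. Our task is to bound this adaptation. Two of our proofs use the fact that a subspace of small dimension cannot be close to many nearly orthogonal vectors, an idea familiar from Barron (1993).

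\subsection{Fixed $L_2$ distances for binary regression}
Fix $B>0$. The following assumption is in force throughout.
\begin{itemize}
\item[(\textbf{a.1})] The distribution function $p$ has a continuous, positive density $f$.
\end{itemize}
Let $v:=p(1-p)$, so that $w=f/v$. Let $w_+$ and $w_-$ be the maximum and minimum of $w$ on $[-B,B]$. A design is an $n\times J$ matrix $\bX$ of rank $J$ with rows $\mbf{x}_k'$. Its parameter set is
\[
\Theta:=\{\B\in\R^J:\ \max_k|\mbf{x}_k'\B|\le B\}.
\]
A \emph{fixed $L_2$ distance} is a function
\begin{equation}\label{eq:dist}
\cL_{\bK}(\B):=\{\mbf{y}-\mbf{p}(\B)\}'\bK\{\mbf{y}-\mbf{p}(\B)\},
\end{equation}
where the symmetric matrix $\bK\succeq0$ depends on neither $\mbf{y}$ nor $\B$.

\begin{rem}
The distance (\ref{eq:kim}) has $\bK=\bD\bD'$. A CvM distance $\int[\sum_k d_k(s)(y_k-p_k)]^2d\mu(s)$ has $K_{kl}=\int d_kd_l\,d\mu$. The squared maximum mean discrepancy for any fixed kernel also has the form (\ref{eq:dist}). Indeed, the empirical and model laws of the $k$th observation differ by $(y_k-p_k)(\delta_{(\mbf{x}_k,1)}-\delta_{(\mbf{x}_k,0)})$.
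\end{rem}

For a function $g$ on $[-B,B]$, write
\[
[g]:=\diag\{g(\mbf{x}_1'\B),\dots,g(\mbf{x}_n'\B)\},\qquad \av{g}:=\bX'[g]\bX .
\]
Let $\bP:=[v]$ and $\bF:=[f]\bX$. The Fisher information is $\cI:=\av{f^2/v}$. For an $n\times J$ matrix $\bH$, the equations $\bH'(\mbf{y}-\mbf{p})=\mbf{0}$ have the sandwich variance $(\bH'\bF)^{-1}\bH'\bP\bH(\bF'\bH)^{-1}$. Their determinant efficiency relative to ML is
\begin{equation}\label{eq:eff}
e(\bH,\B):=\left\{\frac{\det(\bH'\bF)^2}{\det(\bH'\bP\bH)\det\cI}\right\}^{1/J},
\end{equation}
which we set to zero if $\bH'\bF$ is singular. Differentiating (\ref{eq:dist}) shows that the MD estimator corresponds to $\bH=\bK\bF$. Define
\[
\cE(\bX):=\sup_{\bK\succeq0}\ \inf_{\B\in\Theta}e(\bK\bF,\B),\qquad
\cE:=\inf_{\bX}\cE(\bX),
\]
where the last infimum is over designs of all sizes and dimensions.

The quantity (\ref{eq:eff}) depends on $\bH$ only through its column space, and it is unchanged by a linear reparametrization. We therefore assume that $\bX'\bX=\bI_J$. Our positive results concern
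\[
\bK_b:=\Pj_{\bX}+b\bI_n,\qquad b\ge0.
\]
The matrix $\bK_0$ has the same efficiency as (\ref{eq:kim}) with any $\bD=\bX\bA$, namely $e(\bX,\B)$.

\begin{rem}
The sandwich variance has its usual meaning. Observe each design point $R$ times and minimize (\ref{eq:dist}) over $\Theta$, with the cell means $\bar{\mbf{y}}$ in place of $\mbf{y}$. Suppose that the true $\B_0$ is interior, that it is the only zero of the limiting distance, and that $\bF'\bK\bF$ is nonsingular there. As $R\to\infty$, compactness gives consistency, and the first-order condition gives
\[
\widehat{\B}-\B_0=(\bF'\bK\bF)^{-1}\bF'\bK\{\bar{\mbf{y}}-\mbf{p}(\B_0)\}+o_p(R^{-1/2}).
\]
Every $\bK_b$ meets the last two conditions. Indeed, $\bF'\bK_b\bF\succeq\av{f}^2$, and $(\B-\B_0)'\bX'\{\mbf{p}(\B)-\mbf{p}(\B_0)\}>0$ for $\B\ne\B_0$.
\end{rem}

\begin{rem}
Our upper bounds on efficiency persist under any number $R$ of replications, even if the replicates are weighted differently. Let $\bC:=\bI_n\otimes R^{-1/2}\one_R$. The replicated design has $\bF_R=\sqrt R\,\bC\bF$, $\cI_R=R\,\cI$ and $\bP_R\succeq\bC\bP\bC'$. Hence the efficiency of $\bH$ in that design is at most $e(\bC'\bH,\B)$. So $\bK$ does no better there than $\bC'\bK\bC$ does in the original design, and $\bD$ does no better than $\bC'\bD$.
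\end{rem}

The benchmark is the matrix Kantorovich inequality.

\begin{lem}\label{lem:kant}
For every design and every $\B\in\Theta$, we have $\av{f}^{-1}\av{v}\av{f}^{-1}\preceq e_0^{-1}\cI^{-1}$. In particular, $e(\bX,\B)\ge e_0$.
\end{lem}
\begin{proof}
On $[-B,B]$,
\begin{equation}\label{eq:delta}
\delta:=v(w_+-w)(w-w_-)=(w_++w_-)f-w_+w_-v-f^2/v\ \ge0 .
\end{equation}
Applying $\av{\cdot}$ and completing a square gives
\[
w_+w_-\av{v}\preceq(w_++w_-)\av{f}-\cI\preceq\tfrac14(w_++w_-)^2\av{f}\,\cI^{-1}\av{f}.\qedhere
\]
\end{proof}

\subsection{Two-way layouts and the choice of weights}
The \emph{$(N,L)$ layout} is the additive model for two completely crossed factors with $N$ and $L$ levels. It has $n=NL$ and $J=L+N-1$. We write its design matrix as $\bX=(\bX_1,\bX_2)$, with
\[
\bX_1:=N^{-1/2}\one_N\otimes\bI_L,\qquad \bX_2:=\mathbf{U}\otimes L^{-1/2}\one_L,
\]
where the columns of $\mathbf{U}$ form an orthonormal basis of $\one_N^\perp$. We shall take $L$ much larger than $N$.

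Each $\mbf{t}\in[-B,B]^N$ determines a point of $\Theta$ by $\bX\B=\mbf{t}\otimes\one_L$, and we denote that point by $\mbf{t}$. If $\nu$ is the empirical measure of the coordinates of $\mbf{t}$, then
\begin{equation}\label{eq:scalar}
[g]\bX_1=N^{-1/2}g(\mbf{t})\otimes\bI_L,\qquad \bX_1'[g]\bX_1=\nu(g)\bI_L .
\end{equation}
A \emph{random arrangement} of $\nu$ is a vector $\mbf{t}$ drawn uniformly from those with empirical measure $\nu$. If $\nu(g)=0$, then $\E g(t_u)g(t_{u'})=-\nu(g^2)/(N-1)$ for $u\ne u'$. Consequently,
\begin{equation}\label{eq:spread}
\E\big([g]\bX_1\bX_1'[g]\big)\preceq\frac{\nu(g^2)}{N-1}\,\bI_n .
\end{equation}

\begin{lem}\label{lem:trace}
In the $(N,L)$ layout, let $\mbf{t}$ have empirical measure $\nu$. Suppose that $f=vh+g$ on the support of $\nu$. Then, for every $n\times J$ matrix $\bH$,
\[
e(\bH,\mbf{t})\le\frac NJ+
\frac{\big\{\nu(vh^2)^{1/2}+CJ^{-1/2}\|\Pj_{\bH}[g]\bX_1\|_F\big\}^2}{\nu(f^2/v)} .
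\]
\end{lem}
\begin{proof}
We may assume that $\bH$ has rank $J$. Put $\Pj:=\Pj_{\bP^{1/2}\bH}$. The efficiency is the geometric mean of the nonnegative eigenvalues of $(\bH'\bP\bH)^{-1}\bH'\bF\,\cI^{-1}\bF'\bH$. It is therefore at most their arithmetic mean, $J^{-1}\tr(\Pj\,\Pj_{\bP^{-1/2}\bF})$.

By (\ref{eq:scalar}), the columns of $\bP^{-1/2}[f]\bX_1$ are orthogonal and have squared norm $\nu(f^2/v)$. Their span has codimension $N-1$ in the column space of $\bP^{-1/2}\bF$. Thus the trace is at most
\[
N+\|\Pj\bP^{-1/2}[f]\bX_1\|_F^2/\nu(f^2/v).
\]
Now substitute $f=vh+g$ and use the triangle inequality. The first part has norm at most $\{L\nu(vh^2)\}^{1/2}$. The second has norm
\[
\|(\bH'\bP\bH)^{-1/2}\bH'[g]\bX_1\|_F\le\Big(\min_{[-B,B]}v\Big)^{-1/2}\|\Pj_{\bH}[g]\bX_1\|_F .\qedhere
\]
\end{proof}

Suppose that $w_+>w_-$, and choose $s_\pm\in[-B,B]$ with $w(s_\pm)=w_\pm$. Let $\nu_*$ be the probability measure with masses proportional to $1/f(s_\pm)$ at $s_\pm$. Then
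\[
\frac{\nu_*(f)^2}{\nu_*(v)\nu_*(f^2/v)}=\frac{4}{(w_+^{-1}+w_-^{-1})(w_++w_-)}=e_0 .
\]
Round its masses to multiples of $1/N$ to obtain a probability measure $\nu_N$. Put $c_N:=\nu_N(f)/\nu_N(v)$ and $\sigma_N:=c_N^2\nu_N(v)$. Then
\begin{equation}\label{eq:twopoint}
\nu_N(f-c_Nv)=0,\qquad \sigma_N/\nu_N(f^2/v)=e_0+O(1/N).
\end{equation}

\begin{thm}\label{thm:weights}
Assume {\rm(\textbf{a.1})}, and let $J\le m_J=o(J^2)$. There are two-way layouts with $J$ parameters for which
\[
\lim_{J\to\infty}\ \sup_{\bD\in\R^{n\times m_J}}\ \inf_{\B\in\Theta}\ \sup_{\G\in\R^{m_J\times J}}e(\bD\G,\B)=e_0 .
\]
\end{thm}
\begin{proof}
Lemma \ref{lem:kant} gives the lower bound. Since efficiencies are at most one, we may assume that $w_+>w_-$. Take $N=\lceil\sqrt{m_J}\,\rceil$ and $L=J-N+1$. Let $g:=f-c_Nv$, and fix $\bD$. By (\ref{eq:spread}), some arrangement $\mbf{t}$ of $\nu_N$ satisfies $\|\Pj_{\bD}[g]\bX_1\|_F^2\le Cm_J/N$. We have $\Pj_{\bD\G}\preceq\Pj_{\bD}$ for every $\G$. Both $N/J$ and $m_J/(NJ)$ tend to zero. The result follows from Lemma \ref{lem:trace} with $h=c_N$ and from (\ref{eq:twopoint}).
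\end{proof}

\begin{rem}
The case $m_J=J$ covers all weights in (\ref{eq:kim}) that do not depend on the responses or on $\B$. The inverse information displayed as an asymptotic variance in Section 2.3 of Kim (2017) is attained when $\bD$ has the same column space as $[w]\bX$. That space generally depends on the unknown $\B$.
\end{rem}

\subsection{The choice of distance}
A general $\bK$ may have full rank, so the preceding dimension count does not apply to it. The answer now depends on the following condition.
\begin{itemize}
\item[(\textbf{a.2})] There are $s_+,s_-\in[-B,B]$ with $w(s_\pm)=w_\pm$ and $f(s_+)\le f(s_-)$.
\end{itemize}
The idea is that a positive semidefinite $\bK$ can, on average, shift weight toward observations with large $f$ but not away from them. Efficiency calls for more weight where $w$ is large. Under (\textbf{a.2}), the available shift is of no help. To make this precise, we use an inequality that links the estimating equations at $r$ different parameter values.

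\begin{lem}\label{lem:det}
Let $\bK\succeq0$ and $\gamma\ge0$. Let $\bF_1,\dots,\bF_r$ be $n\times J$ matrices such that each $\bG_i:=\bF_i'\bK\bF_i$ is nonsingular. Put $\bH_i:=\bK\bF_i\bG_i^{-1}$ and
\[
\bZ_i:=(\gamma\bF_1,\dots,\gamma\bF_{i-1},(1+\gamma)\bF_i,\gamma\bF_{i+1},\dots,\gamma\bF_r).
\]
Then, for every symmetric positive definite $rJ\times rJ$ matrix $\Om$,
\[
\prod_{i=1}^r\det(\bH_i'\bZ_i\Om^2\bZ_i'\bH_i)\ge(\det\Om)^2 .
\]
\end{lem}
\begin{proof}
Let $\bQ$ be the block matrix with blocks $\bH_i'\bF_j$. It is the product of the positive definite matrix $\diag(\bG_1^{-1},\dots,\bG_r^{-1})$ and the positive semidefinite matrix with blocks $\bF_i'\bK\bF_j$. Its eigenvalues are therefore nonnegative, so $\det(\bI+\gamma\bQ)\ge1$. Since $\bH_i'\bF_i=\bI_J$, the $i$th block row of $\bI+\gamma\bQ$ is $\bH_i'\bZ_i$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Horn and Johnson, 2013, Section 7.8). Apply this to $(\bI+\gamma\bQ)\Om^2(\bI+\gamma\bQ)'$.
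\end{proof}

\begin{lem}\label{lem:upper}
Assume {\rm(\textbf{a.1})} and {\rm(\textbf{a.2})}. For all large integers $r$, the layout with $N=r^2+1$ and $L=r^3$ satisfies $\cE(\bX)\le e_0+Cr^{-1/2}$.
\end{lem}
\begin{proof}
We may assume that $w_+>w_-$. Construct $\nu:=\nu_N$, $c:=c_N$ and $\sigma:=\sigma_N$ from the points in (\textbf{a.2}), and fix $\bK$.

If $f(s_+)=f(s_-)$, then $\bH=\bK\bF$ is the same for all arrangements of $\nu$. By (\ref{eq:spread}), one of them has $\|\Pj_{\bH}[f-cv]\bX_1\|_F^2\le CJ/N$. Lemma \ref{lem:trace} and (\ref{eq:twopoint}) bound its efficiency by $e_0+C/r$.

Suppose now that $f(s_+)<f(s_-)$. We may assume that $\bF'\bK\bF$ is nonsingular at every arrangement, since otherwise the infimum of the efficiency is zero. Put $\xi:=f-\nu(f)$. Both $\xi$ and $cv-f=v(c-w)$ have $\nu$-mean zero. Both are negative at $s_+$, the latter because $w_-<c<w_+$. As $\nu$ has two support points,
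\begin{equation}\label{eq:gamma}
f+\gamma\xi=cv\quad\text{on }\{s_+,s_-\}
\end{equation}
for some $\gamma>0$. This $\gamma$ stays bounded as $N\to\infty$.

Draw independent random arrangements $\mbf{t}^1,\dots,\mbf{t}^r$ of $\nu$. Let $[g]_i$, $\bF_i$, $\bP_i$ and $\cI_i$ be evaluated at $\mbf{t}^i$. We apply Lemma \ref{lem:det} with $\Om:=\bS\otimes\bW$. Here $\bS$ is the symmetric $r\times r$ matrix with eigenvalue $1/r$ on $\one_r$ and eigenvalue one on $\one_r^\perp$, and $\bW:=\diag(\bI_L,r^{-1}\bI_{N-1})$. Thus
\begin{equation}\label{eq:detOm}
\det\Om=r^{-J-r(N-1)}\ge r^{-2J}.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\E(\bZ_i\Om^2\bZ_i'\mid\mbf{t}^i)\preceq(\sigma+Cr^{-1/2})\bP_i .
\end{equation}

Fix $\mbf{a}\in\R^n$. Since $\bF_j=\nu(f)\bX+[\xi]_j\bX$, equation (\ref{eq:gamma}) gives $\bZ_i'\mbf{a}=\mbf{u}_1+\mbf{u}_2+\mbf{u}_3$, where
\begin{itemize}
\item $\mbf{u}_1=\gamma\nu(f)\one_r\otimes\bX'\mbf{a}$;
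\item $\mbf{u}_2$ has $i$th block $\bX'[cv]_i\mbf{a}$, and its other blocks are zero;
\item $\mbf{u}_3$ has $j$th block $\gamma\bX'[\xi]_j\mbf{a}$ for $j\ne i$, and its $i$th block is zero.
\end{itemize}
Since $\|\bS\one_r\|=r^{-1/2}$, we have $\|\Om\mbf{u}_1\|\le Cr^{-1/2}\|\mbf{a}\|$. For the other two vectors we use $\|\Om\mbf{u}\|\le\|(\bI_r\otimes\bW)\mbf{u}\|$. By (\ref{eq:scalar}), $\bX_1'[cv]_i\bP_i^{-1}[cv]_i\bX_1=\sigma\bI_L$, so
\[
\|\Om\mbf{u}_2\|\le\|\bX_1'[cv]_i\mbf{a}\|+Cr^{-1}\|\mbf{a}\|
\le(\sigma\,\mbf{a}'\bP_i\mbf{a})^{1/2}+Cr^{-1}\|\mbf{a}\| .
\]
By independence and (\ref{eq:spread}),
\[
\E(\|\Om\mbf{u}_3\|^2\mid\mbf{t}^i)\le Cr\Big(\frac1{N-1}+\frac1{r^2}\Big)\|\mbf{a}\|^2\le\frac Cr\|\mbf{a}\|^2 .
\]
Minkowski's inequality and $\|\mbf{a}\|^2\le C\mbf{a}'\bP_i\mbf{a}$ now give (\ref{eq:claim}).

Take logarithms and expectations in Lemma \ref{lem:det}. The matrix $\bH_i$ is a function of $\mbf{t}^i$, and $\log\det$ is concave. The conditional Jensen inequality, (\ref{eq:detOm}) and (\ref{eq:claim}) therefore yield
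\[
-4J\log r\le rJ\log(\sigma+Cr^{-1/2})+r\,\E\log\det(\bH_1'\bP_1\bH_1).
\]
The leading $L\times L$ block of $\cI_1$ is $\nu(f^2/v)\bI_L$. The eigenvalues of its Schur complement are at least $\min_{[-B,B]}f^2/v$. Since $(N-1)/J\le1/r$,
\[
J^{-1}\log\det\cI_1\ge\log\nu(f^2/v)-C/r .
\]
Using $\bH_1'\bF_1=\bI_J$ in (\ref{eq:eff}), we conclude that
\[
\E\log e(\bK\bF_1,\mbf{t}^1)\le\log\frac{\sigma+Cr^{-1/2}}{\nu(f^2/v)}+\frac{C+4\log r}{r}.
\]
By (\ref{eq:twopoint}), some arrangement has efficiency at most $e_0+Cr^{-1/2}$. None of the constants depends on $\bK$.
\end{proof}

When (\textbf{a.2}) fails, one perturbation of $\bK_0$ raises the guarantee for all designs at once.

\begin{lem}\label{lem:ridge}
Assume {\rm(\textbf{a.1})}, and suppose that {\rm(\textbf{a.2})} fails. There are $b_0,\eta>0$, depending only on $p$ and $B$, such that $e(\bK_b\bF,\B)\ge e_0(1+\eta b)$ for every design, every $\B\in\Theta$ and every $0<b\le b_0$.
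\end{lem}
\begin{proof}
By compactness, there is $f_*>0$ such that $f>f_*$ at all maximizers of $w$ and $f<f_*$ at all minimizers. Put $\bar w:=w_++w_-$ and
\[
\rho:=(f-f_*)(2w_+w_-v-\bar wf).
\]
Where $w=w_\pm$, the second factor equals $\mp(w_+-w_-)f$. Hence $\rho<0$ on the zero set of the function $\delta$ in (\ref{eq:delta}). By compactness again, $\rho\le-\eta_1+C_1\delta$ on $[-B,B]$ for some $\eta_1,C_1>0$.

Let $\bT:=\av{f}$, whose eigenvalues lie between the extremes of $f$ on $[-B,B]$. All matrix remainders below are in operator norm and are uniform in the design and in $\B$. The matrix $\bK_b\bF$ has the same column space as
\[
\bH:=\bK_b\bF(\bT+bf_*\bI)^{-1}=\bX+b[f-f_*]\bX\bT^{-1}+O(b^2).
\]
Write $\sym\bA:=(\bA+\bA')/2$. Then $\bS:=\sym(\bH'\bF)=\bT+O(b)$ is positive definite for small $b$. Expanding to first order,
\[
\bR:=w_+w_-\bH'\bP\bH+\cI-\bar w\bS=-\av{\delta}+b\sym(\av{\rho}\bT^{-1})+O(b^2).
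\]
For small $b$ we have $\bS^{-1}\succeq bC_1\bT^{-2}$. Since $\av{\delta}\succeq0$, there is $\eta_2>0$ such that, for small $b$,
\begin{align*}
\tr(\bS^{-1}\bR)&=-\tr(\bS^{-1}\av{\delta})+b\tr(\bT^{-2}\av{\rho})+O(b^2J)\\
&\le-b\eta_1\tr(\bT^{-2})+O(b^2J)\le-\eta_2bJ .
\end{align*}
Two applications of the concavity of $\log\det$ give
\begin{align*}
\tfrac12\log\det(w_+w_-\bH'\bP\bH)+\tfrac12\log\det\cI
&\le\log\det\{(\bar w\bS+\bR)/2\}\\
&\le J\log(\bar w/2)+\log\det\bS-\eta_2bJ/\bar w .
\end{align*}
Finally, $|\det(\bH'\bF)|\ge\det\bS$, because $\bS^{-1/2}\bH'\bF\bS^{-1/2}$ is the identity plus a skew-symmetric matrix. Hence $\log e(\bH,\B)\ge\log e_0+2\eta_2b/\bar w$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Assume {\rm(\textbf{a.1})}. Then $\cE\ge4\kappa/(1+\kappa)^2$, with equality if and only if {\rm(\textbf{a.2})} holds. In the case of equality, the weights $\bD=\bX\bA$ guarantee the efficiency $\cE$ for every design and every $\B\in\Theta$.
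\end{thm}
\begin{proof}
Combine Lemmas \ref{lem:kant}, \ref{lem:upper} and \ref{lem:ridge}.
\end{proof}

\begin{rem}
Under (\textbf{a.2}), the value is the same if efficiency is measured by the least efficiently estimated linear combination of $\B$. That criterion is at most (\ref{eq:eff}), and Lemma \ref{lem:kant} covers every linear combination.
\end{rem}

\subsection{Heavy-tailed links}
For heavy-tailed links the improvement in Lemma \ref{lem:ridge} can be made large. Its limit comes from a second restriction on fixed distances: the matrix $\bK\bF$ is linear in the values of $f$. The next lemma shows that, in large layouts, a distance then guarantees no more than weights that are affine functions of $f$.

\begin{lem}\label{lem:affine}
Assume {\rm(\textbf{a.1})}, and let $f$ be strictly decreasing on $[0,B]$. For every probability measure $\nu$ on $[0,B]$ that is not a point mass,
\[
\cE\le\bar e(\nu):=\max_{0\ne h\in\operatorname{span}\{1,f\}}\frac{\nu(hf)^2}{\nu(vh^2)\,\nu(f^2/v)} .
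\]
\end{lem}
\begin{proof}
The Gram matrix of $1$ and $f$ in $L_2(v\,d\nu)$ is nonsingular, so $\bar e$ is weakly continuous at $\nu$. By approximation, we may therefore assume that $\nu$ is supported on points $s_0,\dots,s_q$, $q\ge2$, whose values $f(s_0),\dots,f(s_q)$ form an arithmetic progression. We may also assume that their masses are proportional to positive integers $k_0,\dots,k_q$. Let $M$ be even, take $N=M^2\sum_jk_j$, and fix $L$ and $\bK$.

Fix $1\le j\le q-1$. We generate a random arrangement of $\nu$ in a special way. Embed an $M\times M$ grid in $\{1,\dots,N\}$ by a uniformly random injection. Independently, draw two independent vectors $\mbf{\zeta},\mbf{\chi}\in\{-1,1\}^M$, each uniform among those with sum zero. At the grid position $(a,b)$, put the value $s_{j+(\zeta_a+\chi_b)/2}$. This uses $s_{j-1}$, $s_j$ and $s_{j+1}$ exactly $M^2/4$, $M^2/2$ and $M^2/4$ times. Fill the other positions with the remaining values, in a uniformly random order independent of the signs. Call the result $\mbf{t}$. Let $\mbf{z}\in\R^N$ equal $\zeta_a\chi_b$ at the grid position $(a,b)$ and zero off the grid.

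The joint law of $(\mbf{t},\mbf{z})$ is invariant under simultaneous permutations of the coordinates. Hence $\mbf{t}$ is a random arrangement of $\nu$, and $\E(\mbf{z}\mid\mbf{t})$ is obtained by averaging $\mbf{z}$ over the level sets of $\mbf{t}$. That is, $\E(\mbf{z}\mid\mbf{t})=g_j(\mbf{t})$, where
\[
g_j(s_{j\pm1})=\frac1{4k_{j\pm1}},\qquad g_j(s_j)=-\frac1{2k_j},
\]
and $g_j$ vanishes at the other support points.

Now condition on everything except the signs. Because of the arithmetic progression, $f(\mbf{t})$ is an affine function of $(\mbf{\zeta},\mbf{\chi})$. The columns of $\bH=\bK\bF$ thus lie in a fixed subspace of dimension at most $(2M+1)J$. Under the same conditioning, the second moment matrix of $\mbf{z}$ is at most $\{M/(M-1)\}^2\bI_N\preceq4\bI_N$. Since $\bH$ is a function of $\mbf{t}$, Jensen's inequality gives
\begin{equation}\label{eq:second}
\E\|\Pj_{\bH}[g_j]\bX_1\|_F^2\le\frac1N\E\|\Pj_{\bH}(\mbf{z}\otimes\bI_L)\|_F^2
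\le\frac{4(2M+1)J}{N}\le\frac{12J}{M}.
\end{equation}
The left side involves only the law of $\mbf{t}$, which is the same for every $j$.

The functions $g_1,\dots,g_{q-1}$ are linearly independent and orthogonal to $1$ and $f$ in $L_2(\nu)$. They therefore span the orthogonal complement of $\{1,f\}$. Let $h$ be the projection of $w$ onto $\operatorname{span}\{1,f\}$ in $L_2(v\,d\nu)$. Then $g:=f-vh$ lies in that complement, and $\nu(vh^2)/\nu(f^2/v)=\bar e(\nu)$. By (\ref{eq:second}) and Minkowski's inequality, some arrangement satisfies $\|\Pj_{\bH}[g]\bX_1\|_F^2\le C_\nu J/M$, with $C_\nu$ independent of $\bK$, $L$ and $M$. Apply Lemma \ref{lem:trace}, take the supremum over $\bK$, and let first $L$ and then $M$ tend to infinity.
\end{proof}

\begin{thm}\label{thm:student}
Let $p$ be the Student distribution function with $\alpha>0$ degrees of freedom. There are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that, for all $B\ge1$,
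\[
c_\alpha B^{-\alpha/(\alpha+1)}\le\cE\le C_\alpha B^{-\alpha/(\alpha+1)} .
\]
The distance with matrix $\bK_b$, $b=(1+B^2/\alpha)^{-\alpha/2}$, has efficiency at least $c_\alpha B^{-\alpha/(\alpha+1)}$ for every design and every $\B\in\Theta$.
\end{thm}
\begin{proof}
Put $\theta:=\alpha/(\alpha+1)$,
\[
\phi(s):=f(s)/f(0)=(1+s^2/\alpha)^{-(\alpha+1)/2},\qquad \epsilon:=\phi(B).
\]
Since $v(s)$ has order $(1+|s|)^{-\alpha}$, there are $c_1,c_2>0$, depending only on $\alpha$, with $c_1\phi^\theta\le v\le c_2\phi^\theta$ on $\R$. Replacing $(f,v)$ by $(\phi,\phi^\theta)$ changes (\ref{eq:eff}) and $\bar e(\nu)$ by a factor of at most $c_2/c_1$ in either direction. We make this replacement. Note that $b=\epsilon^\theta$ and that $\epsilon^{\theta(1-\theta)}$ has order $B^{-\theta}$.

\emph{Upper bound.} Let $\mu:=\epsilon^{1-\theta}$. Let $\nu$ have masses $1$, $\epsilon^\theta$ and $\epsilon^{2-\theta}$ at the three points of $[0,B]$ where $\phi$ equals $\epsilon$, $\mu$ and $1$, respectively. Normalizing $\nu$ does not affect $\bar e(\nu)$. Let $h$ be affine in $\phi$, with values $h_0,h_1,h_2$ at these points. Since $(\mu-\epsilon)/(1-\epsilon)\le\mu$, we have $|h_1|\le|h_0|+\mu|h_2|$. Therefore
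\[
|\nu(h\phi)|\le\epsilon|h_0|+\epsilon|h_1|+\epsilon^{2-\theta}|h_2|\le2(\epsilon|h_0|+\epsilon^{2-\theta}|h_2|).
\]
Also $\nu(\phi^\theta h^2)\ge\epsilon^\theta h_0^2+\epsilon^{2-\theta}h_2^2$. The Cauchy--Schwarz inequality gives $\nu(h\phi)^2\le8\epsilon^{2-\theta}\nu(\phi^\theta h^2)$. The middle point alone gives $\nu(\phi^{2-\theta})\ge\epsilon^\theta\mu^{2-\theta}=\epsilon^{2-\theta}\mu^{-\theta}$. Hence $\bar e(\nu)\le8\mu^\theta=8\epsilon^{\theta(1-\theta)}$, and Lemma \ref{lem:affine} applies.

\emph{Lower bound.} Put
\[
\bT:=\av{\phi},\qquad \bH:=\bK_b\bF=\bX\bT+b[\phi]\bX,\qquad \bG:=\bH'\bF=\bT^2+b\av{\phi^2}.
\]
We use the operator Jensen inequality (Hansen, 1980): if $\bX'\bX=\bI$, $\bS\succeq0$ and $0<\theta<1$, then $\bX'\bS^\theta\bX\preceq(\bX'\bS\bX)^\theta$. Together with $\phi\le1$, it gives
\[
\bH'[\phi^\theta]\bH\preceq2\bT\av{\phi^\theta}\bT+2b^2\av{\phi^{2+\theta}}\preceq2(\bT^{2+\theta}+b\bG).
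\]
Since $\bG^{-1}\preceq\bT^{-2}$ and $b\bI=\epsilon^\theta\bI\preceq\bT^\theta$,
\begin{align*}
\det(\bH'[\phi^\theta]\bH)&\le2^J\det\bG\,\det(b\bI+\bT^{1+\theta/2}\bG^{-1}\bT^{1+\theta/2})\\
&\le4^J\det\bG\,(\det\bT)^\theta .
\end{align*}
By the Cauchy--Binet formula, $\det\av{g}=\sum_S(\det\bX_S)^2\prod_{k\in S}g(\mbf{x}_k'\B)$, where $S$ runs over sets of $J$ rows. H\"older's inequality and $b\av{\phi^2}\preceq\bG$ then give
\[
\det\av{\phi^{2-\theta}}\le(\det\bT)^\theta(\det\av{\phi^2})^{1-\theta}
\le b^{-J(1-\theta)}(\det\bT)^\theta(\det\bG)^{1-\theta}.
\]
Multiply the two bounds and use $(\det\bT)^2\le\det\bG$. The denominator in (\ref{eq:eff}) is at most $4^Jb^{-J(1-\theta)}(\det\bG)^2$. The efficiency is therefore at least $b^{1-\theta}/4=\epsilon^{\theta(1-\theta)}/4$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Links for which the original weights are optimal}
For the logit link, $w=1$, so $\cE=e_0=1$.

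For the probit link, the identity of Owen (1956),
\[
\Phi(s)\{1-\Phi(s)\}=\frac1\pi\int_0^1\frac{e^{-s^2(1+u^2)/2}}{1+u^2}\,du,
\]
shows that $1/w=v/f$ decreases in $|s|$. Thus (\textbf{a.2}) holds with $s_-=0$ and $s_+=B$. Hence $\cE=e_0$ with $\kappa=e^{-B^2/2}/[4\Phi(B)\{1-\Phi(B)\}]$. For $B=3$, this gives $\cE\approx0.88$.

For the complementary log-log link, $p(s)=1-\exp(-e^s)$, and $w(s)=e^s/\{1-\exp(-e^s)\}$ is increasing. Moreover, $\log\{f(B)/f(-B)\}=2B-2\sinh B<0$. Thus (\textbf{a.2}) holds with $s_\pm=\pm B$. For $B=3$, we obtain $\cE\approx0.185$. In the large layouts of Lemma \ref{lem:upper}, every fixed $L_2$ distance therefore inflates the ML variance of some linear combination more than fivefold at some $\B\in\Theta$.

\subsection{A link for which the distance can be improved}
The Cauchit link, which performed best in the urinary incontinence example of Kim (2017), is the case $\alpha=1$ of Theorem \ref{thm:student}. For every Student link, $w(s)$ has order $(1+|s|)^{-1}$, so $e_0$ has order $B^{-1}$. By Theorem \ref{thm:weights}, no weights in (\ref{eq:kim}) guarantee more. The optimal order $B^{-1/2}$ for the Cauchit link is attained by minimizing
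\[
\|(\bX'\bX)^{-1/2}\bX'\{\mbf{y}-\mbf{p}(\B)\}\|^2+(1+B^2)^{-1/2}\|\mbf{y}-\mbf{p}(\B)\|^2 .
\]
The first term is (\ref{eq:kim}) with $\bD=\bX(\bX'\bX)^{-1/2}$. The second adds only $O(n)$ operations to each evaluation. Table \ref{tbl:links} summarizes the examples.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Link & Best weights in (\ref{eq:kim}) & Best fixed $L_2$ distance\\
\hline
Logit & $1$ & $1$\\
\hline
Probit & $e_0\sim16/(\sqrt{2\pi}\,B)$ & $e_0$\\
\hline
Complementary log-log & $e_0\sim4e^{-B}$ & $e_0$\\
\hline
Cauchit & $e_0\asymp B^{-1}$ & $\asymp B^{-1/2}$\\
\hline
Student, fixed $\alpha$ & $e_0\asymp B^{-1}$ & $\asymp B^{-\alpha/(\alpha+1)}$\\
\hline
\end{tabular}
\caption{Determinant efficiency that can be guaranteed over all designs and all $\B\in\Theta$. The asymptotic expressions refer to $B\to\infty$.}\label{tbl:links}
\end{table}

\section{Conclusion}\label{sec:concl}
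This study examined the worst-case determinant efficiency of all fixed $L_2$ distances in binary regression with bounded linear predictors. For links with a continuous positive density, the weights used by Kim (2017) are optimal in this class exactly when (\textbf{a.2}) holds. For Student links, adding a multiple of the residual sum of squares improves the order of the guarantee, and the resulting order is optimal. The bounds do not apply to distances that use a pilot estimate, since $\bK=\bP^{-1}$ is fully efficient at the point where $\bP$ is evaluated. Two questions remain open: the exact value of $\cE$ when (\textbf{a.2}) fails, and the best guarantee in each fixed dimension $J$.

\end{document}
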